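# Bayesian stopping rules for Multistart with sample reduction: the critical dimension is four

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering variants of Multistart retain the best fraction $q$ of a growing sample of $n$ points. The Bayesian stopping rules of Boender and Rinnooy Kan put the probability of missing a local minimum below the cutoff at order $1/n$. We determine the true order for an ideal clustering method and any multimodal function of $d\ge2$ variables that satisfies a regularity condition. Averaged over $q$, it is $n^{-\beta+o(1)}$, with $\beta=4/d$ for $d=2,3$ and $\beta=2/d$ for $d\ge5$. For $d=4$ the exponent depends on the function, lies strictly between $1/2$ and $1$, and is found in closed form.

If missing a minimum costs $c$, the best rule based on the numbers of trials and of observed minima has loss $c^{1/(1+\beta)+o(1)}$, again averaged over $q$. The Bayesian rules exceed this by a power of $c$. For $d=2,3$, a rule that also watches points leave the reduced sample has loss $O(\log^7c)$. For $d\ge5$ we construct a prior under which every rule based on the retained points has loss at least of order $c^{d/(d+2)}$.

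## 1. Introduction.

The Multistart method looks for the local minima of a function $f$ on a compact set $S\subset\mathbb R^d$ by starting a local search from uniformly distributed points. The number of minima is unknown, so the method needs a stopping rule. Building on [Zielinski 1981], such rules are derived in [Boender & Rinnooy Kan 1987] from a uniform prior on the number of minima and on the volumes of their regions of attraction. If $r\ge w+2$ trials have produced $w$ different minima, the posterior probability that another one exists is

$$1-\prod_{i=1}^w\frac{r-1-i}{r-1+i}\;\sim\;\frac{w(w+1)}r\qquad(r\to\infty).\tag{1}$$

In practice one prefers clustering methods, which first discard all but the best fraction $q$ of the sample [Rinnooy Kan & Timmer 1987]. In their final section, Boender and Rinnooy Kan transfer their rules to these methods. The retained points are counted as the trials, and only minima below the cutoff value are taken into account. The one assumption they state is that the method finds every minimum whose region of attraction contains a retained point.

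We grant this assumption and ask how reliable the transferred rules are, and how far they can be improved. Two effects are absent from the multinomial model. A minimum just below the cutoff keeps only a very small part of its region of attraction, which makes it hard to find. On the other hand, the cutoff fluctuates, so the minimum may have been found when the cutoff was higher. The second effect is decisive below dimension four, and the first above it.

Later stopping rules use the values of the minima [Betrò & Schoen 1987; Piccioni & Ramponi 1990], the coverage of $S$ [Lagaris & Tsoulos 2008], or estimates of unseen probabilities [de Amorim 2026; Colombi et al. 2026]. We know of no earlier analysis of the effect of a moving cutoff. The closest probabilistic precedent that we know is [Breiman 1967], where a square root boundary for Brownian motion produces a continuously varying exponent.

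In Section 2 we determine the probability of missing a minimum. In Section 3 we derive the loss of the Bayesian rules, a sharp lower bound for all rules of the same form, and results for more general rules. Section 4 contains examples, and Section 5 discusses the assumptions. Complete proofs are in the appendices.

## 2. Statistical analysis of sample reduction.

Let $S$ be a convex body of volume 1 in $\mathbb R^d$, $d\ge2$. We call $f$ *regular* if:

- it is $C^2$ near $S$ and has finitely many stationary points in $S$;
- its local minima on $S$ are interior points with positive definite Hessians;
- the level set through a local minimum contains no other stationary point and no boundary point of $S$.

The local search may be any measurable procedure that leads from almost every $x$ to a local minimum in the component of $\{f\le f(x)\}$ containing $x$.

Independent uniform points $X_1,X_2,\dots$ are drawn in batches of a fixed size $N$. The multiples of $N$ are called *stages*. At stage $n$ the $r_n=\lceil qn\rceil$ best of the first $n$ points are *retained*, and the largest function value among them is the *cutoff*. The *ideal clustering method* finds a minimum when, and only when, a point of its region of attraction is retained. It remembers all minima found. A minimum is *missed at stage $n$* if its value does not exceed the current cutoff and it has not yet been found.

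We measure function values by $F(y)=\operatorname{vol}\{f\le y\}$. The variables $U_j=F(f(X_j))$ are uniform on $[0,1]$, and the cutoff becomes $Q_n$, the $r_n$-th smallest of $U_1,\dots,U_n$. For a local minimum $x^*$ with region of attraction $R$, define its *level* $u=F(f(x^*))$ and

$$V(s)=P(X_1\in R,\ U_1\le u+s)\qquad(s\ge0).$$

Suppose that $x^*$ is not the global minimum, so that $0<u<1$, and let $H$ be its Hessian. For small $h$, the set $R\cap\{f\le f(x^*)+h\}$ is, up to a null set, the component of the sublevel set around $x^*$. Its volume is asymptotic to $vh^{d/2}$, where

$$v=\frac{(2\pi)^{d/2}}{\Gamma(1+d/2)\sqrt{\det H}}.$$

The rest of the level set through $x^*$ is a compact hypersurface, which is nonempty because $S$ is connected. Let $\varphi>0$ be the integral of $1/|\nabla f|$ over it. By the coarea formula, the rest of the sublevel set has volume $u+\varphi h+o(h)$. Hence

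$$V(s)\sim as^{d/2}\qquad(s\downarrow0),\tag{2}$$

where

$$a=\frac v{v+\varphi}<1\quad(d=2),\qquad a=v\varphi^{-d/2}\quad(d\ge3).\tag{3}$$

Consider first a sample of size $n$ that is reduced only once. If $q$ is uniform on $(0,1)$, the cutoff is attained at a randomly chosen sample point. For $d\ge3$ the probability of missing $x^*$ is therefore

$$\int_0^{1-u}(1-V(s))^{n-1}\,(ds-dV(s))\;\sim\;\Gamma(1+2/d)\,(an)^{-2/d}.\tag{4}$$

For the sequential method, let $p_n(q)$ be the probability that $x^*$ is missed at stage $n$. Put $\alpha=\min\{1/2,\,2/d\}$ and

$$\beta=\begin{cases}4/d&\text{if }d=2,3,\\[1ex] 1-\dfrac1{1+\sqrt{1+8au(1-u)}}&\text{if }d=4,\\[2.5ex] 2/d&\text{if }d\ge5.\end{cases}\tag{5}$$

**Theorem 1.** *Let $x^*$ be a nonglobal local minimum of a regular function. For the ideal clustering method, as $n\to\infty$ through the stages:*

*(i) $p_n(q)\le n^{\alpha-\beta+o(1)}$, uniformly in $q\in(0,1)$;*

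*(ii) $p_n(q)\ge n^{\alpha-\beta-o(1)}$, uniformly for $n^\alpha(q-u)$ in any compact subset of $(0,\infty)$;*

*(iii) $p_n(q)$ decreases faster than any power of $n$, uniformly for $|q-u|\ge2n^{-\alpha}\log^3n$.*

**Sketch of proof.** As a function of $1/m$, the cutoff $Q_m$ is close to a Brownian motion. The point $X_j$ is retained at some stage if it lies below the largest cutoff between stages $j$ and $n$. The probability of avoiding $R$ is thus an exponential functional of the running maximum of this Brownian motion.

Fluctuations of size $m^{-1/2}$ expose about $m^{1-d/4}$ points of $R$. For $d<4$ the cutoff must therefore stay close to or below $u$ throughout, while for $d>4$ the fluctuations hardly matter. For $d=4$ the functional is scale invariant, and an explicit martingale yields its exponent. The details are in Appendix A.

Integration over $q$ gives the following.

**Corollary 1.1.** *If $0\le q_0<u<q_1\le1$, then*

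$$\int_{q_0}^{q_1}p_n(q)\,dq=n^{-\beta+o(1)}.\tag{6}$$

The exponent $\beta$ never takes the value 1 suggested by (1). It is larger for $d\le3$ and smaller for $d\ge4$. Comparison with (4) shows that remembering earlier stages doubles the exponent for $d=3$ and leaves it unchanged for $d\ge5$.

## 3. Stopping rules.

From now on $N=1$. Let $K_n$ be the number of minima whose value does not exceed the cutoff at stage $n$, and let $W_n$ be the number of these that have been found. The first three loss structures of [Boender & Rinnooy Kan 1987] become

$$L_1=n+c\,\mathbf 1\{K_n>W_n\},\qquad L_2=n+c\,(K_n-W_n),\qquad L_3=n+c\,\frac{K_n-W_n}{K_n}.\tag{7}$$

A *table* is a set of pairs $(r,w)$ with $r\ge w+2$. It stops the method at the first stage $\tau$ at which $(r_\tau,W_\tau)$ belongs to the set. All rules of that paper are tables. Rules 1 and 3 are the optimal rules for $L_1$ and $L_3$ in the multinomial model with the uniform prior. Rule 2 is the one-step rule for $L_2$, which stops when $cw(w+1)\le r(r-1)$.

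**Theorem 2.** *Let $f$ be regular, with $k\ge2$ minima at levels $0=u_1<u_2<\dots<u_k$. Let $\beta$ be the smallest of the exponents (5) of its nonglobal minima. Let $q$ be uniform on $[q_0,q_1]$, where $0<q_0<u_2$ and $u_k<q_1<1$. For the ideal clustering method and $j=1,2,3$, the following holds as $c\to\infty$.*

*(i) Each of rules 1, 2 and 3 satisfies*

$$P(K_\tau>W_\tau)=c^{-\beta/2+o(1)},\tag{8}$$

$$E(L_j)=c^{\max\{1/2,\;1-\beta/2\}+o(1)}.\tag{9}$$

*(ii) Over all tables, which may depend on $f$ and $c$ but not on $q$,*

$$\inf E(L_j)=c^{1/(1+\beta)+o(1)}.\tag{10}$$

Rules 1, 2 and 3 stop after a number of trials of order $\sqrt c$. By (1) they then report an error probability $\delta$ of order $c^{-1/2}$, while by (8) the actual probability is $\delta^{\beta+o(1)}$. Since $\beta\ne1$, the exponent in (9) is strictly larger than the one in (10). The rules stop too late for $d\le3$ and too early for $d\ge4$.

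A different prior cannot restore a loss of order $\sqrt c$. The next statement follows from (10) and Fatou's lemma.

**Corollary 2.1.** *Let $d\ge4$ and let $q$ be uniform on $[q_0,q_1]$. Take any prior on $f$ under which the hypotheses of Theorem 2 hold with positive probability. Then $E(L_j)/\sqrt c\to\infty$ for every choice of tables not depending on $q$.*

To do better, a rule must use more information. We say that a rule is *based on the retained points* if it depends only on the history of the reduced samples and on independent randomization. This history records which points were retained at each stage, their positions and values, and the minima to which they lead.

One such rule waits until the cutoff has fallen well below an earlier value. Every minimum that still counts has then been exposed with a margin.

**Exit rule.** Stop at the first stage $n$ such that, for some $m<n$, at least $m^{1/3}\log(cm)$ of the points retained at stage $m$ are not retained at stage $n$.

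This rule uses only the ranks of the function values.

**Theorem 3.** *For the ideal clustering method and $j=1,2,3$, the following holds.*

*(i) Let $d=2$ or $3$, and let $f$ be regular. The exit rule satisfies $P(K_\tau>W_\tau)=o(1/c)$ and $E(L_j)=O(\log^7c)$, uniformly for $q$ in any compact subset of $(0,1)$.*

*(ii) Let $d\ge5$ and fix $q\in(0,1)$. There are a prior on smooth functions on a ball and a constant $\kappa>0$ such that, for all $c\ge1$, every rule based on the retained points satisfies $E(L_j)\ge\kappa c^{d/(d+2)}$.*

Theorems 2 and 3 are proved in Appendix B.

## 4. Examples.

Table 1 lists the exponents of Theorem 2. They are asymptotic, and we report no computational experiments.

**Table 1.** Exponents of $c$ in the expected loss.

| $d$ | $\beta$ | Rules 1, 2, 3 | Best table |
|---|---|---|---|
| 2 | $2$ | $1/2$ | $1/3$ |
| 3 | $4/3$ | $1/2$ | $3/7$ |
| 4 | in $(1/2,1)$ | $1-\beta/2$ | $1/(1+\beta)$ |
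| $\ge5$ | $2/d$ | $1-1/d$ | $d/(d+2)$ |

To illustrate the critical case, take a regular function of four variables with two minima $x_1$ and $x_2$. Suppose that it equals $h+\lambda|x-x_2|^2$ near $x_2$, and equals $|x-x_1|^2$ on a ball around $x_1$ of radius greater than $\sqrt h$. Then $u=\pi^2h^2/2$, $\varphi=\pi^2h$ and $v=\pi^2/(2\lambda^2)$, so that

$$\beta=1-\frac1{1+\sqrt{1+2(1-u)/\lambda^2}}.\tag{11}$$

As $\lambda$ varies, every exponent in $(1/2,1)$ occurs. For two wells of equal curvature, $\beta$ tends to $(3-\sqrt3)/2\approx0.634$ as $u\to0$.

## 5. Concluding remarks.

First, the minima responsible for (6) lie close to the cutoff. For fixed $f$ and $q$, the global minimum is missed with exponentially small probability. Our results concern the statement (1) and the losses (7), which refer to all minima below the cutoff.

Secondly, Theorem 1(iii) shows that some averaging is needed to see the effect. The average over $q$ expresses that the user does not know where the levels lie relative to $q$, and it yields a statement for each individual function. Theorem 3(ii) shows the effect for a fixed $q$ and a random function.

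Thirdly, a clustering method that starts local searches only from retained points finds no more than the ideal one. The lower bounds in Theorem 1 and Corollary 1.1 therefore apply to it as well. The upper bounds rely on the idealization.

Fourthly, the obstacle can be removed by changing the method. Suppose that one searches from the best fraction $q'>q$ but counts only the minima below the cutoff for $q$. Outside an event of exponentially small probability, the two cutoffs are at least $(q'-q)/3$ apart on the scale of $F$. A counted minimum is then missed with exponentially small probability in every dimension.

Finally, we have not treated $d=1$ or the fourth loss structure of Boender and Rinnooy Kan, which charges for unobserved volume. The best loss for $d=4$ among rules based on the retained points remains open.

## APPENDIX A

### Proof of Theorem 1.

A quantity is *negligible* if it decreases faster than any power of $n$, uniformly in $q$. An event is negligible if its probability is. The letters $C$ and $\kappa$ denote positive constants, and $\varepsilon\in(0,1)$ is arbitrary but fixed.

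Put $\ell=\log n$ and $\Lambda=\ell^3$, and let $m_0$ be the first stage not smaller than $\Lambda^4$. For real $m$, let $\bar m$ be the first stage not smaller than $m$, and put $Q_m=Q_{\bar m}$.

**A.1. A barrier for the cutoff.** Let $m\in[m_0,n]$ be a stage. By (2), the probability that none of the first $m$ points lies in $R$ with $U_j\le u+(\Lambda/m)^{2/d}$ is at most $e^{-a\Lambda/2}$. Outside a negligible event, missing $x^*$ at stage $n$ therefore implies

$$Q_n\ge u,\qquad Q_m\le u+(\Lambda/m)^{2/d}\quad(m_0\le m\le n).\tag{12}$$

By Hoeffding's inequality, the event $|Q_n-q|>\ell/\sqrt n$ is negligible. This proves (iii). From now on we assume $|q-u|\le2\Lambda n^{-\alpha}$.

**A.2. Brownian approximation.** Define the random walk

$$D_j=qj-\#\{i\le j:U_i<u\}.$$

At a stage $m$ we have $Q_m<u$ if and only if $D_m\le0$. The steps of the walk have mean $q-u$ and variance $\sigma^2=u(1-u)$.

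We use the theorem of [Komlós et al. 1976]. It states that partial sums $\Sigma_j$ of bounded, centered i.i.d. variables of variance $\sigma^2$ can be coupled with a standard Brownian motion $B$ so that, for all $x>0$,

$$P\Big(\max_{j\le n}|\Sigma_j-\sigma B_j|>C\log n+x\Big)\le Ce^{-\kappa x}.$$

We apply it to $\Sigma_j=D_j-(q-u)j$, generating $B$ from this walk and independent randomization. Put $Y_m=q-u+\sigma B_m/m$. Gaussian tail bounds show that outside a negligible event

$$|D_{\bar m}-mY_m|\le2\ell^2,\qquad|B_m|\le\ell\sqrt m\qquad(m_0\le m\le n).\tag{13}$$

In particular, $Y_m=o(1)$ uniformly in this range.

The variable $Y_n$ is normal with mean $q-u$ and variance $\sigma^2/n$. By time inversion, $(Y_{1/t}-Y_n)/\sigma$, $t\ge1/n$, is a standard Brownian motion started at time $1/n$ and independent of $Y_n$.

Next, outside a negligible event, the number of $j\le m$ with $u<U_j\le u+s$ differs from $ms$ by at most $\varepsilon ms+\ell^2$, for all stages $m\le n$ and all $s\in[0,1-u]$. This follows from Chernoff's bound on a grid of mesh $1/n$, and monotonicity in $s$. If $D_m>0$ and $s=Q_m-u$, this number equals $\lceil D_m\rceil$. Using (13) and renaming $\varepsilon$, we obtain

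$$(1-\varepsilon)Y_m^+-\Lambda/m\;\le\;(Q_m-u)^+\;\le\;(1+\varepsilon)Y_m^++\Lambda/m\qquad(m_0\le m\le n).\tag{14}$$

**A.3. The probability of avoiding $R$.** Let $d\ge3$. Let $\mathcal E$ be the event that no point of $R$ is retained at any stage in $[m_0,n]$, and put

$$Y_m^*=\max\{Y_{m'}^+:\max(m,m_0)\le m'\le n\},\qquad I=\int_0^n(Y_m^*)^{d/2}\,dm.\tag{15}$$

Set $\tilde U_j=\infty$ if $X_j\in R$, and $\tilde U_j=U_j$ otherwise. We claim that outside a negligible event

$$e^{-1-(1+\varepsilon)aI}\;\le\;P(\mathcal E\mid\tilde U,B)\;\le\;e^{1-(1-\varepsilon)aI}.\tag{16}$$

Let $\tilde Q_m$ be the cutoffs computed from $\tilde U$. The walk $D$ is unchanged by this replacement, because points of $R$ have $U_j\ge u$. The count used for (14) now has mean $m(s-V(s))$. Since $d\ge3$, this is within $\varepsilon ms$ of $ms$ for all $s$ up to some $s_0>0$. As $D_{\bar m}=o(m)$, the count at $s_0$ shows that $\tilde Q_m\le u+s_0$. Thus (14) also holds for $\tilde Q$.

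Define $z_m$ from $(\tilde Q_m-u)^+$ in the way that $Y_m^*$ is defined from $Y_m^+$. Let $J=\{j\le n:X_j\in R\}$ and $\theta=\operatorname{vol}R$. The event $\mathcal E$ occurs exactly when $U_j>u+z_j$ for all $j\in J$. Given $\tilde U$ and $B$, the points $X_j$, $j\in J$, are independent and uniform on $R$. Since $z_j=o(1)$, (2) yields

$$-\log P(\mathcal E\mid\tilde U,B)=-\sum_{j\in J}\log\Big(1-\frac{V(z_j)}\theta\Big)=(1+o(1))\,\frac a\theta\sum_{j\in J}z_j^{d/2}.$$

The sequence $z_j$ is nonincreasing, and constant for $j\le m_0$. Outside a negligible event, $|J\cap[1,m]|$ is within a factor $1\pm\varepsilon$ of $\theta m$ for all $m\in[m_0,n]$. By summation by parts, the last sum is within the same factor of $\theta\int_0^nz_m^{d/2}dm$.

Finally, the additive error in (14) satisfies

$$\int_0^n\Big(\frac\Lambda{\max(m,m_0)}\Big)^{d/2}dm\le C\Lambda^{d/2}m_0^{1-d/2}\to0.$$

Minkowski's inequality now gives (16), after renaming $\varepsilon$.

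**A.4. A martingale for $d=4$.** Put $Z_t=\sqrt n\,Y_{n/t}/\sigma$ for $t\ge1$. This is a Brownian motion whose initial value $Z_1$ is normal with mean $\sqrt n(q-u)/\sigma$ and variance 1. Let

$$M_t=\max_{1\le s\le t}Z_s^+,\qquad A_t=\int_1^t\frac{M_s^2}{s^2}\,ds+\frac{M_t^2}t,\qquad T=\frac n{m_0}.$$

Then $I=\sigma^2A_T$ and $dA_t=2M_t\,dM_t/t$.

Given $b>0$, define $\rho>0$ and $\gamma=\gamma(b)$ by $\rho(1+\rho)=2b$ and $1-2\gamma=1/(1+\rho)$. Explicitly,

$$\gamma(b)=\frac12-\frac1{1+\sqrt{1+8b}},$$

so that $\gamma(a\sigma^2)=\beta-\alpha$. For $y\ge x^+$ put

$$\psi(t,y,x)=\int_0^\infty(st+y-x)\,e^{-s^2t/2-s(y-x)}\,e^{-\rho sy}s^{-2\gamma}\,ds.\tag{17}$$

We show that $e^{-bA_t}\psi(t,M_t,Z_t)$ is a martingale. Building such martingales from a condition on the diagonal $x=y$ is a classical technique; cf. [Kennedy 1976].

The product of the first two factors in (17) is $-\partial_s\,e^{-s^2t/2-s(y-x)}$, so $\psi_t+\frac12\psi_{xx}=0$. On the diagonal,

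$$\begin{aligned}\psi_y-\frac{2by}t\psi&=\int_0^\infty\big(1-(1+\rho)s^2t-2bys\big)\,s^{-2\gamma}e^{-s^2t/2-\rho sy}\,ds\\&=(1+\rho)\int_0^\infty\frac d{ds}\Big(s^{1-2\gamma}e^{-s^2t/2-\rho sy}\Big)\,ds=0.\end{aligned}$$

Since $M$ increases only when $Z=M$, Itô's formula shows that the process is a local martingale. Furthermore,

$$\psi(t,y,x)=t^\gamma\,\psi\Big(1,\frac y{\sqrt t},\frac x{\sqrt t}\Big),\qquad\frac\kappa{(1+y+|x|)^2}\le\psi(1,y,x)\le C(1+y-x).\tag{18}$$

For the lower bound, restrict the integral to $s\le1/(1+y+|x|)$. The upper bound gives an integrable majorant on bounded time intervals, so the process is a martingale:

$$E\big(e^{-bA_t}\psi(t,M_t,Z_t)\mid Z_1\big)=\psi(1,Z_1^+,Z_1).\tag{19}$$

**A.5. The upper bound (i).** For $d\ge5$ we have $\alpha=\beta$, and there is nothing to prove. In the other cases we use that missing $x^*$ implies $D_n>0$. By (13) it then implies $Y_n\ge-\Lambda/n$, outside a negligible event.

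*The cases $d=2,3$.* By (12) and (14), missing $x^*$ also implies $Y_m\le4(\Lambda/m)^{2/d}$ on $[m_0,n]$. Put $\delta=4(\Lambda/n)^{2/d}$ and $g(t)=4(\Lambda t)^{2/d}-\delta$. Two independent events must then occur:

$$|Y_n|\le\delta,\qquad\text{and}\qquad Y_{1/t}-Y_n\le2\delta+g(t)\quad(1/n\le t\le1/m_0).$$

The first has probability at most $C\delta\sqrt n$. Without $g$, the second would have probability at most $C\delta\sqrt{m_0}$, by the reflection principle. Now $g(1/n)=0$ and

$$\int_{1/n}^{1/m_0}g'(t)^2\,dt\le C\Lambda^{4/d}m_0^{1-4/d}\le C.$$

Hence each moment of the Cameron–Martin density that removes $g$ is bounded. By Hölder's inequality, the second event has probability at most $C(\delta\sqrt{m_0})^{1-\varepsilon}$. (This way of removing a drift is used in [Aurzada & Dereich 2013].) Since $\varepsilon$ is arbitrary, $p_n(q)\le n^{1/2-4/d+o(1)}$.

*The case $d=4$.* Take $b=(1-\varepsilon)a\sigma^2$. By (16), up to a negligible term,

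$$p_n(q)\le e\,E\big(e^{-bA_T};\,Z_1\ge-1\big).$$

The event $\max_{t\le T}|Z_t|>\ell\sqrt T$ is negligible. Outside it, $\psi(T,M_T,Z_T)\ge\kappa T^\gamma\ell^{-2}$ by (18). The right side of (19) is bounded for $Z_1\ge-1$. Hence $p_n(q)\le C\ell^2T^{-\gamma(b)}$, and we let $\varepsilon\to0$.

**A.6. The lower bound (ii).** We use a cyclic shift argument, as in [Spitzer 1956]. If $D_m\le0$, then some cyclic shift of the first $m$ steps has all its partial sums nonpositive: start just after the largest partial sum. Consider an event that implies $D_m\le0$ and is invariant under permutations of the first $m$ points. It keeps at least a fraction $1/m$ of its probability if we also require $D_1,\dots,D_m\le0$. This requirement ensures that no point of $R$ is retained up to time $m$.

*The case $d=2$.* Let $n'=n-\lceil1/u\rceil$. Since $q>u$, we have $r_n-1\ge qn'$. Consider the following event:

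- exactly $r_n-1$ of the first $n'$ points, and none of the last $n-n'$, have $U_j<u$;
- exactly one of the $n$ points has $u<U_j\le u+1/n$;
- that point is among the first $n'$ and lies outside $R$.

The first condition has probability at least $\kappa n^{-1/2}$, by the local limit theorem. Given the first, the probability of the other two tends to $(1-a)/e>0$.

The event implies $D_{n'}\le0$, so we may add $D_1,\dots,D_{n'}\le0$ at the price of a factor $1/n'$. After time $n'$, every retained point is among the $r_n$ best of all $n$ points, and none of these lies in $R$. Also $Q_n>u$. Hence $p_n(q)\ge\kappa n^{-3/2}$.

For $d\ge3$ we apply the shift argument to $\mathcal E\cap\{D_n>0,\ D_{m_0}\le0\}$ with $m=m_0$. By (13) and (16), up to a negligible term,

$$p_n(q)\ge\frac1{em_0}\,E\Big(e^{-(1+\varepsilon)aI};\ Y_n>\frac\Lambda n,\ Y_{m_0}<-\frac\Lambda{m_0}\Big).\tag{20}$$

Note that $\Lambda/m_0=o(m_0^{-1/2})$. We shall also use that, for $0<h\le\sqrt t$, the reflection principle gives

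$$P\Big(\max_{s\le t}B_s\le h,\ B_t\le-\sqrt t\Big)=P\big(\sqrt t\le B_t\le\sqrt t+2h\big)\ge\kappa h/\sqrt t.\tag{21}$$

*The case $d=3$.* Let $h=n^{-2/3}$. The event $h\le Y_n\le2h$ has probability at least $\kappa h\sqrt n$. Independently, require the event in (21) for the inverted Brownian motion on $[1/n,1/m_0]$. This has probability at least $\kappa h$. Both conditions in (20) then hold, and $I\le n(3h)^{3/2}\le C$. Hence $p_n(q)\ge\kappa n^{-5/6}/m_0$.

*The case $d=4$.* Take $b=(1+\varepsilon)a\sigma^2$ and $T'=T/\ell^4$. The event $1\le Z_1\le2$ has probability at least $\kappa$. Apply (19) on this event at time $T'$. By (18) and the Cauchy–Schwarz inequality, the paths with $\max_{t\le T'}|Z_t|>\ell\sqrt{T'}$ contribute a negligible amount. On the other paths $\psi\le C\ell T^\gamma$, so

$$E\Big(e^{-bA_{T'}};\ 1\le Z_1\le2,\ \max_{t\le T'}|Z_t|\le\ell\sqrt{T'}\Big)\ge\kappa\ell^{-1}T^{-\gamma}.$$

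On $[T',T]$, require the event in (21) for $Z-Z_{T'}$ with $h=\sqrt{T'}/\ell$. It is independent of the past and has probability at least $\kappa\ell^{-3}$. Then

$$A_T-A_{T'}\le\frac{M_T^2-M_{T'}^2}{T'}\le3,\qquad Z_T\le-\tfrac12\sqrt T.$$

Both conditions in (20) hold, and $p_n(q)\ge\kappa\ell^{-4}T^{-\gamma(b)}/m_0$. We let $\varepsilon\to0$.

*The case $d\ge5$.* With probability at least $\kappa$ we have both (13) and $B_{m_0}\le-\sqrt{m_0}$. Since $q-u$ is positive and of order $n^{-2/d}$, which is much larger than $\ell/\sqrt n$, both conditions in (20) hold. Moreover,

$$I\le Cn(q-u)^{d/2}+C\ell^{d/2}m_0^{1-d/4}\le C,$$

because $m_0\ge\ell^{12}$. Hence $p_n(q)\ge\kappa/m_0$. ∎

## APPENDIX B

### Proof of Theorem 2.

Let $x_i$ be the minimum at level $u_i$, and let $\beta_i$ be its exponent. For a given table and $2\le i\le k$, let $T_i$ be the smallest $r$ such that $(r,i-1)$ belongs to the table, with $T_i=\infty$ if there is none. Put $T_*=\min_iT_i$. We always have $W_n\ge1$. So, as long as some minimum has not been found, the table cannot stop before $r_n\ge T_*$.

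Fix $\eta>0$ smaller than a fifth of the least distance between any two of $u_1,\dots,u_k,q_0,q_1$. Let $\mathcal G$ be the event that, for all $n\ge T_*$, we have $|Q_n-q|\le\eta$ and every minimum of level at most $q-2\eta$ has been found. By Hoeffding's inequality, and since $V(\eta)>0$ for each minimum, $P(\mathcal G)\ge1-Ce^{-\kappa T_*}$. We establish three facts.

**(a)** *Suppose that $T_i$ is finite and tends to infinity, and that $T_*$ is at least a fixed positive power of $T_i$. Then*

$$P(x_i\text{ is missed at }\tau)=T_i^{-\beta_i+o(1)}.\tag{22}$$

For $|q-u_i|>\eta$ the probability is at most $\sum_{n\ge T_*}p_n(q)$. By Theorem 1(iii), this is smaller than any power of $T_i$.

For $|q-u_i|\le\eta$, on $\mathcal G$ we have $W_n=i-1$ at every stage $n\ge T_*$ at which $x_i$ has not yet been found. Let $n(q)$ be the first stage with $r_n=T_i$; it is of order $T_i$. On $\mathcal G$, the minimum $x_i$ is missed at $\tau$ if and only if it is missed at $n(q)$. Integrating the bounds of Theorem 1 for $p_{n(q)}(q)$ gives (22).

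**(b)** *If $T_*$ is sufficiently large, then $E(\tau)\ge\kappa T_i$ for every $i$.*

Let $q\in[u_i-3\eta,u_i-2\eta]$. The walk $D$ associated with $u_i$ has negative drift, so with probability at least $\kappa$ it never becomes positive. In that case $x_i$ is never found. If $\mathcal G$ also occurs, then $\tau\ge T_i$.

**(c)** *If $T_*$ is bounded, the probability of stopping with a missed minimum is bounded away from zero.*

Let $T_*=T_i$, and let $n$ be the first stage with $r_n=T_i$. Then $n$ is bounded, and $T_i\ge i+1$. With probability bounded away from zero, one of the first $n$ points falls close to each of $x_2,\dots,x_{i-1}$ and all the others fall close to $x_i$. The table then stops at stage $n$ with $W_n=i-1$, and $x_1$ is missed.

**Proof of (i).** In the multinomial model, the next trial finds a new minimum with posterior probability

$$\pi(r,w)=\frac{w(w+1)}{r(r-1)},$$

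and the posterior expectation of $(K-W)/K$ is $w/(r-1)$ [Boender & Rinnooy Kan 1987, (15) and (25)]. Together with (1), these formulas show that one more trial lowers the expected termination losses in $L_1$ and $L_3$ by

$$c\,\pi(r,w)\prod_{i=1}^{w+1}\frac{r-i}{r+i}\qquad\text{and}\qquad\frac{cw(r-w-1)}{r^2(r-1)},$$

respectively. For $1\le w\le k$ and $r\ge w+2$, both are at least $\kappa c/r^2$. An optimal rule continues whenever this gain exceeds 1.

Conversely, these two termination losses can fall by at most $c$, and only if a new minimum is found. As $\pi$ decreases in $r$, the probability of a discovery is at most $\pi(r,w)$ times the expected number of further trials. An optimal rule therefore stops whenever $c\,\pi(r,w)<1$.

For $w\le k$, rules 1 and 3 thus continue when $r<\kappa\sqrt c$ and stop when $r>C\sqrt c$. The same holds for rule 2 by definition. Hence $\tau$ and all $T_i$ are of order $\sqrt c$. The global minimum is found on $\mathcal G$, so (22) gives (8). When $K_\tau>W_\tau$, each termination loss in (7) lies between $c/k$ and $ck$. This gives (9).

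**Proof of (ii).** By (22), the table that stops as soon as $r\ge c^{1/(1+\beta)}$ attains (10).

Suppose that, for some $\varepsilon>0$ and a sequence $c\to\infty$, there are tables with expected loss at most $c^{1/(1+\beta)-\varepsilon}$. By (c), $T_*\to\infty$. By (b), every $T_i$ is at most $Cc^{1/(1+\beta)-\varepsilon}$.

Apply (22) to an index with $T_i=T_*$. Since $\beta_i\le2$, we obtain $cT_*^{-2-o(1)}\le c^{1/(1+\beta)}$. So $T_*$ is at least a fixed positive power of $c$, and (22) applies to every index. For an index with $\beta_i=\beta$, it shows that the expected termination loss is at least

$$c\,T_i^{-\beta-o(1)}\ge c^{1/(1+\beta)+\varepsilon\beta-o(1)}.$$

This is a contradiction. ∎

### Proof of Theorem 3.

**Proof of (i).** Put $g_m=m^{1/3}\log(cm)$. Since $d\le3$, every minimum satisfies $V(s)\ge\kappa s^{3/2}$ for $0\le s\le1$. For nonglobal minima this follows from (2), and for the global minimum $V(s)=s$ when $s$ is small.

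Suppose that a minimum of level $u$ is missed at $\tau$, and let $m$ be the earlier stage in the definition of the rule. The points that have left lie above $Q_\tau\ge u$. So at least $g_m$ points above level $u$ were retained at stage $m$, and no retained point lay in $R$. In particular $g_m\le m$, which implies $g_m\ge\log^{3/2}(cm)$.

Put $s=g_m/(2m)$. Either at least $g_m$ of $U_1,\dots,U_m$ lie in $(u,u+s]$, or $Q_m>u+s$. In the second case none of the first $m$ points lies in $R$ with $U_j\le u+s$. For given $m$, the total probability is at most

$$e^{-g_m/6}+e^{-mV(s)}\le2\exp\big(-\kappa\log^{3/2}(cm)\big).$$

Summation over $m$ and over the minima gives

$$P(K_\tau>W_\tau)\le C\exp(-\kappa\log^{3/2}c)=o(1/c).$$

To bound $E(\tau)$, let $n\ge\log^7c$, $h=\lfloor n/\log^2n\rfloor$ and $g=\lceil g_n\rceil$. For large $c$ we have $g+1\le\sqrt h$. The interval $[n/2,n]$ contains at least $\frac13\log^2n$ disjoint blocks $(m,m+h]$. For such a block, let $\xi$ be the $(r_m-g)$-th smallest of $U_1,\dots,U_m$. By Hoeffding's inequality,

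$$P(\xi<q-h^{-1/2})\le\exp(-\tfrac14\log^2n).$$

Condition on any past with $\xi\ge q-h^{-1/2}$. By the central limit theorem, with probability at least $\kappa$, at least $qh+\sqrt h$ points of the block fall below $\xi$. In that case at least $r_m+qh+1\ge r_{m+h}$ of the first $m+h$ points lie at or below $\xi$. The $g$ worst points retained at stage $m$ have then left, so $\tau\le m+h$.

Applying this to the blocks in turn gives $P(\tau>n)\le C\exp(-\kappa\log^2n)$. Hence $E(\tau)\le\log^7c+C$.

**Proof of (ii).** After rescaling, let $S$ be the unit ball. Put $f_\circ(x)=|x|^2$, whose $q$-quantile is $y_\circ=q^{2/d}$. Choose $\bar y\in(y_\circ,1)$ and a closed ball $G\subset\{\bar y<|x|^2<1\}$ with center $z$. Let $G'$ be the concentric ball of half the radius.

Take a smooth function $\chi$ with values in $[0,1]$, supported in $G$ and equal to 1 on $G'$. Take $\lambda$ so large that $\lambda|x-z|^2>2$ outside $G'$. For $-1\le t\le1$ define

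$$f_t(x)=(1-\chi(x))\,|x|^2+\chi(x)\,\big(t+\lambda|x-z|^2\big).$$

The prior selects $f_\circ$ with probability $1/2$, and otherwise $f_t$ with $t$ uniform on $[-1,1]$. For $t\le y\le\bar y$, the set $G\cap\{f_t\le y\}$ is a ball inside $G'$ of volume proportional to $(y-t)^{d/2}$.

Run the method on $f_\circ$, and let $y_m$ be the cutoff value at stage $m$. With positive probability $y_m\le\bar y$ for all $m$, because the associated walk has negative drift. By Hoeffding's inequality and the Borel–Cantelli lemma, $m^{0.45}|y_m-y_\circ|$ is almost surely bounded. For large $C_0$, the event

$$\mathcal A=\{y_m\le\bar y\ \text{ and }\ |y_m-y_\circ|\le C_0m^{-0.45}\ \text{ for all }m\}$$

therefore has a probability $p>0$.

Take any rule based on the retained points. We may assume that its expected stopping time $\mu\ge1$ under the prior is finite. Let $\tau$ be its stopping time on $f_\circ$, and put $\bar n=4\mu/p$. Since $E(\tau)\le2\mu$, the event $\mathcal A'=\mathcal A\cap\{\tau\le\bar n\}$ has probability at least $p/2$.

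Condition on the randomization of the rule, on the indices of the points in $G$, and on the positions of all other points. No point of $G$ is retained on $\mathcal A$. These data therefore determine whether $\mathcal A'$ occurs and, if it does, the values of $\tau$ and of all $y_m$. The points in $G$ remain independent and uniform on $G$.

On $\mathcal A'$, fix $t\in[y_\tau-\bar n^{-2/d},\,y_\tau]$. A point $X_j\in G$ with $j\le\tau$ satisfies $f_t(X_j)\le\max_{j\le m\le\tau}y_m$ with conditional probability at most

$$\min\Big\{2^{-d},\ C\big(j^{-0.45}+\bar n^{-2/d}\big)^{d/2}\Big\}.$$

Since $0.45\,d/2>1$, the sum of these bounds over $j\le\bar n$ is at most a constant. So, with conditional probability at least $\kappa$, no point satisfies the inequality.

In that case the run on $f_t$ retains the same points as the run on $f_\circ$ up to stage $\tau$. They have the same values, and all lead to the origin. The rule therefore stops at $\tau$ on $f_t$ as well, with $K_\tau=2$ and $W_\tau=1$, and its termination loss is at least $c/2$.

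Integration over $t$ and over the conditioning data gives

$$E(L_j)\ge\mu+\kappa c\,\mu^{-2/d}.$$

The minimum of the right side over $\mu$ is of order $c^{d/(d+2)}$. ∎
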